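# Conjugacy up to Coin Flips in Deep Beta Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical beta process each parameter is beta distributed around its parent, and conjugacy seems to be lost after one level. We show that most of it survives. Take one binary feature, any fixed tree with fixed concentrations, and any finite data set. The likelihood that a subtree passes to its parent is then a product of real linear factors, one per datum, with well-separated zeros. It follows that, given its parent, the posterior log-odds of a node is the log-odds of the conjugate beta posterior, with the contribution of each datum kept or undone by an independent coin flip. In particular, no data set makes this log-odds more dispersed than it was under the prior. When all other parameters are integrated out, every node with both a 0 and a 1 below it has a log-concave posterior. If it has at least three data below it, we also bound the distance of this posterior from a Gaussian, with constants that do not depend on the tree.

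## 1 Introduction

The hierarchical beta process (Thibaux and Jordan, 2007) shares binary features across the nodes of a tree. Steinhardt and Ghahramani (2012) run it down infinitely deep trees, and their inference rests on some exact calculations:

- By their Lemma 4.1, a datum that is alone in a subtree counts as one Bernoulli draw from the parameter above that subtree.
- By their Lemma C.1, a second datum counts as a *noisy* draw. If two ones share the first $j$ edges below a node with parameter $\theta$, and every concentration is $c$, their likelihood is proportional to $\theta(\theta+r)$, where $r=(1+1/c)^j-1$.

Their Lemma C.2 gives the resulting posterior. Beyond two data, they turn to Gibbs sampling.

We ask whether the pattern continues. *Does an arbitrary subtree, with all its parameters integrated out, always count as a collection of independent noisy draws?* The likelihood is a polynomial, but it is a sum over many latent configurations, and sums of products of linear factors usually have complex zeros. We show that the answer is nevertheless yes, and that the noise levels obey a spacing law (Theorem 2.1). The spacing is what gives a closed form for the posterior (Theorem 2.2).

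Posteriors in hierarchies of this kind are usually described as mixtures over latent table counts (Teh et al., 2006; Camerlenghi et al., 2019), and polynomial likelihoods on population trees can be computed by recursion (Bryant et al., 2012). These descriptions are exact, but they do not control the number of modes or the spread of the posterior. Steinhardt and Ghahramani observe that the conditional density of a parameter *given its neighbors* is log-concave unless it is infinite at an endpoint. Theorem 2.4 gives the same alternative with the rest of the hierarchy integrated out.

The closest mathematical results concern zeros on a half-line. Brenti (1989) showed that replacing powers by factorial powers preserves real zeros of one sign and spreads them at least 1 apart; see Brändén et al. (2016, Lemma 11). Together with Laguerre's multiplier sequence $1/(c)_j$, this covers data that are all ones. Liggett and Vandenberg-Rodes (2011, Proposition 4.4) proved that the Wright–Fisher semigroup preserves polynomials with nonpositive zeros. Mixed data put zeros on both sides of the unit interval. Our Lemma A.1 handles this case by an induction modeled on Brenti's, and has both results as limits. Passing from real zeros to sums of exponential variables is an idea of Schoenberg (1951). For the downward pass we use a theorem of Mu (2015) on beta mixtures.

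Section 2 states the results, and Section 3 shows that the factorization fails in four nearby models. Appendices A–C contain the proofs, and Appendix D describes the resulting sampler.

## 2 The Posterior on a Fixed Tree

### The Model

We work with one feature on a finite rooted tree. The root has a fixed parameter in $(0,1)$. Every other node $v$ has a parent $p(v)$, a fixed concentration $c_v>0$, and a parameter
$$\theta_v\mid\theta_{p(v)}\sim \mathrm{Beta}\big(c_v\theta_{p(v)},\,c_v(1-\theta_{p(v)})\big).$$
There are finitely many data. Each is attached to a node $v$ and is an independent $\mathrm{Bernoulli}(\theta_v)$ draw given the parameters.

This includes the infinitely deep model, conditioned on the distinct paths of the data. To see this, keep the root and the nodes that lie on at least two paths, attach each datum to the last such node on its path, and apply Lemma 4.1 of Steinhardt and Ghahramani.

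Fix a non-root node $v$ and write $c=c_v$. Suppose that $\mathrm{Subtree}(v)$ contains $m$ ones and $n$ zeros. Let $L_v(\theta)$ be the probability of these data given $\theta_v=\theta$, and let $M_v(\theta)$ be their probability given $\theta_{p(v)}=\theta$.

### The Likelihood of a Subtree

**Theorem 2.1.** *There are $C>0$ and real numbers $r_1,\dots,r_m$ and $s_1,\dots,s_n$ such that*
$$M_v(\theta)=C\prod_{k=1}^{m}(\theta+r_k)\prod_{k=1}^{n}(1-\theta+s_k).\tag{1}$$
*Each of the two sequences, if nonempty, starts at $0$ and satisfies*
$$r_{k+1}-r_k\ge 1/c,\qquad s_{k+1}-s_k\ge 1/c.$$
*The polynomial $L_v$ also has the form (1), with nonnegative sequences that start at $0$ but need not be spaced.*

Up to a constant, $\theta+r$ is the likelihood of reading a 1 from a $\mathrm{Bernoulli}(\theta)$ draw that is flipped with probability $r/(1+2r)$. So the whole subtree acts as independent label noise.

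The spacing is sharp, since data attached directly to $v$ give $r_k=s_k=(k-1)/c$. In general the noise levels depend on the observed values. For instance, with all concentrations equal to 1, two ones attached to a child of $v$ give $r_2=3$. Attaching a zero beside them changes this to $r_2=4$.

### Conditioning on the Parent

Write $\mathrm{logit}\,\theta=\log(\theta/(1-\theta))$. Given $\theta_{p(v)}=u\in(0,1)$, put $a=cu$ and $b=c(1-u)$, and define
$$\kappa_k=\frac{a+k-1}{a+cr_k},\qquad \kappa'_k=\frac{b+k-1}{b+cs_k}.$$
By the spacing in Theorem 2.1, these numbers lie in $(0,1]$.

**Theorem 2.2.** *Let $Y\sim\mathrm{Beta}(a+m,b+n)$, $A_k\sim\mathrm{Bernoulli}(\kappa_k)$, $A_k'\sim\mathrm{Bernoulli}(\kappa'_k)$ and $E_k,E_k'\sim\mathrm{Exponential}(1)$ all be independent. Given $\theta_{p(v)}=u$ and all the data, $\mathrm{logit}\,\theta_v$ is distributed as*
$$\mathrm{logit}\,Y-\sum_{k=1}^m\frac{(1-A_k)E_k}{a+k-1}+\sum_{k=1}^n\frac{(1-A'_k)E'_k}{b+k-1}.\tag{2}$$

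If every coin shows 1, then (2) is the conjugate posterior that we would have if all the data were attached to $v$. If every coin shows 0, then (2) is the prior. The shape of the subtree and the placement of the data enter only through the biases of the coins.

Let $Z_{\rm prior}$, $Z_{\rm post}$ and $Z_{\rm flat}$ denote the log-odds under $\mathrm{Beta}(a,b)$, under the posterior in Theorem 2.2, and under $\mathrm{Beta}(a+m,b+n)$.

**Corollary 2.3.** *For every data set, $Z_{\rm post}$ is distributed as $Z_{\rm flat}$ plus independent noise, and $Z_{\rm prior}$ is distributed as $Z_{\rm post}$ plus independent noise. Hence the variance, the differential entropy, and the length of the shortest interval of any given probability are all nondecreasing along $Z_{\rm flat},Z_{\rm post},Z_{\rm prior}$. With $\psi$ the digamma function,*
$$\mathrm{Var}\,Z_{\rm post}=\psi'(a)+\psi'(b)-\sum_{k=1}^m\frac1{(a+cr_k)^{2}}-\sum_{k=1}^n\frac1{(b+cs_k)^{2}}.$$

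In a general Bayesian model, data reduce variance only on average. Here they do so for every outcome, however strongly different branches disagree.

### Integrating Out the Parent

Let $h_v$ be the marginal posterior density of $\theta_v$ given all the data in the tree.

**Theorem 2.4.** *If $m,n\ge1$, then $h_v$ is log-concave and tends to $0$ at both endpoints. In every case, $h_v$ is log-concave or tends to infinity at an endpoint. If $v$ has depth at least $2$, then $h_v$ tends to infinity at $0$ exactly when $m=0$, and at $1$ exactly when $n=0$.*

The zeros also control how far $h_v$ can be from a Gaussian. Suppose that $m,n\ge1$ and $m+n\ge3$, and put $\tilde L_v(\theta)=L_v(\theta)/(\theta(1-\theta))$. Let $\hat\theta$ be the mode of $h_v$, and define
$$\sigma^{-2}=-(\log\tilde L_v)''(\hat\theta),\qquad \delta=\min(\hat\theta,1-\hat\theta),\qquad\varepsilon=\sigma/\delta.$$

**Theorem 2.5.** *If $m,n\ge1$ and $m+n\ge3$, then the mode is unique and*
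$$d_{\rm TV}\big(h_v,\ \mathcal N(\hat\theta,\sigma^2)\big)\le 1.6\,\varepsilon+\tfrac12c_v\,\varepsilon^2.$$
*Moreover, let $k$ be the number of data attached to $v$ plus the number of its children whose subtrees contain data. If $k\ge3$, then $\sigma\le(k-2)^{-1/2}$.*

The bound makes no assumption about how the data were generated. The depth of the tree and the other concentrations enter only through $\varepsilon$.

## 3 Models Without the Factorization

The martingale property alone does not imply Theorem 2.1. We give four examples.

**Example 1: Pitman–Yor layers.** Let $\theta_v$ be the mass at 1 of a Pitman–Yor process with discount $d\in(0,1)$ and base measure $\mathrm{Bernoulli}(\theta)$. Then $m$ ones attached to $v$ have likelihood $M(\theta)=\mathbb E\,\theta^{K_m}$, where $K_m$ is the number of tables. The ratio $K_m/m^d$ converges in mean square to a nonconstant limit (Pitman, 2006, Theorem 3.8). So $(\log M)''(1)=\mathrm{Var}\,K_m-\mathbb EK_m>0$ for large $m$, and $M$ is not even log-concave.

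**Example 2: The gamma martingale.** Consider Lemma B.1 of Steinhardt and Ghahramani, started from $(\alpha,\beta)=(c\theta,c(1-\theta))$. One step sends $\theta$ to $\theta'=(1-W)\theta+WB$. Here $B\sim\mathrm{Beta}(c\theta,c(1-\theta))$ and $W=S/(c+S)$, with $S\sim\mathrm{Gamma}(c,1)$ independent of $B$. The likelihood of three ones is
$$\mathbb E\,\theta'^3=\theta\big[\theta^2+(3A-D)\theta(1-\theta)+D(1-\theta)^2\big],$$
where $A=\mathbb EW^2/(c+1)$ and $D=2\mathbb EW^3/((c+1)(c+2))$. As $c\to\infty$ we have $W\to1/2$, so the discriminant $(3A-D)^2-4D$ is asymptotic to $-7/(16c^2)$. Two zeros are therefore nonreal for large $c$.

**Example 3: An unknown tree.** Average over a nested Chinese restaurant process, with its parameter and all concentrations equal to 1. Let $P_j(\theta)$ be the probability of $j$ ones below a node with parameter $\theta$, and let $T$ be the expectation over one beta layer. Conditioning on the first seating gives
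$$2P_2=\theta^2+TP_2,\qquad 6P_3=\theta^3+3\theta\,TP_2+2\,TP_3.$$
Since $T$ does not increase the supremum norm, the bounded solutions are unique. They are $P_2=(2\theta^2+\theta)/3$ and $P_3=\theta(6\theta^2+8\theta+3)/17$, and $P_3$ has nonreal zeros.

**Example 4: Three categories.** Stack two Dirichlet layers of concentration 1 and observe categories $1,1,2,2$ at the bottom. As a function of the top vector $(\theta_1,\theta_2,\theta_3)$, the likelihood is proportional to $\theta_1\theta_2[(\theta_1+5)(\theta_2+5)-4]$. The last factor is irreducible.

## A Zeros of the Beta Transform

In this section we prove Theorem 2.1. Let $\mathcal P(m,n)$ be the set of polynomials of the form (1) with $C>0$ and all $r_k,s_k\ge0$. For a polynomial $f$ and $0<\alpha<c$, let
$$S_cf(\alpha)=\mathbb E\,f(B),\qquad B\sim\mathrm{Beta}(\alpha,c-\alpha).$$
Then $S_c$ sends $\theta^j$ to $(\alpha)_j/(c)_j$, where $(x)_j=x(x+1)\cdots(x+j-1)$. Thus $S_cf$ extends to a polynomial of the same degree as $f$, with $S_cf(0)=f(0)$ and $S_cf(c)=f(1)$. We write $T_cf(\theta)=S_cf(c\theta)$.

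**Lemma A.1.** *If $f\in\mathcal P(m,n)$ and $c>0$, then $S_cf$ has $m$ zeros in $(-\infty,0]$ and $n$ zeros in $[c,\infty)$. Zeros on the same side are at least $1$ apart.*

*Proof.* We will insert one linear factor at a time, treating all values of $c$ together. Absorbing a factor $\theta$ or $1-\theta$ into the beta density gives
$$c\,S_c[\theta f](\alpha)=\alpha\,S_{c+1}f(\alpha+1),\qquad c\,S_c[(1-\theta)f](\alpha)=(c-\alpha)\,S_{c+1}f(\alpha).\tag{3}$$
These hold for $0<\alpha<c$, and hence as identities of polynomials.

Suppose first that all $r_k,s_k$ are positive. We prove by induction on $m+n$ that the zeros lie in the open half-lines and that the gaps exceed 1. Constants are trivial. By the symmetry $\theta\mapsto1-\theta$, $\alpha\mapsto c-\alpha$, it is enough to pass from $f\in\mathcal P(m,n)$ to $(\theta+r)f$ with $r>0$.

Let $F=S_{c+1}f$. It is positive on $[0,c+1]$, and by induction its zeros are
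$$-x_m<\dots<-x_1<0,\qquad c+1<z_1<\dots<z_n,$$
with gaps greater than 1. Since $\theta+r=(1+r)\theta+r(1-\theta)$, equation (3) gives
$$G(\alpha):=c\,S_c[(\theta+r)f](\alpha)=(1+r)\,\alpha F(\alpha+1)+r\,(c-\alpha)F(\alpha).\tag{4}$$

We first look to the left of 0. Put $x_0=-1$ and $x_{m+1}=\infty$. For $1\le k\le m+1$, the interval $I_k=(-x_k,\,-x_{k-1}-1)$ is nonempty, and $F$ has sign $(-1)^{k-1}$ on $(-x_k,-x_{k-1})$.

- At the right endpoint of $I_k$, the first term of (4) vanishes and $c-\alpha>0$. So $G$ has sign $(-1)^{k-1}$.
- At the left endpoint, for $k\le m$, the second term vanishes. Here $\alpha<0$ and $\alpha+1\in(-x_k,-x_{k-1})$, so $G$ has sign $(-1)^k$.
- For $k=m+1$, we have $G(\alpha)\sim\alpha F(\alpha)$ as $\alpha\to-\infty$, and this also has sign $(-1)^k$.

Thus every $I_k$ contains a zero of $G$.

We now look to the right of $c$. Put $z_0=c$. For $1\le k\le n$, the interval $J_k=(z_{k-1},\,z_k-1)$ is nonempty, and $F$ has sign $(-1)^{k-1}$ on $(z_{k-1},z_k)$.

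- At the left endpoint of $J_k$, the second term of (4) vanishes. Here $\alpha>0$ and $\alpha+1\in(z_{k-1},z_k)$, so $G$ has sign $(-1)^{k-1}$.
- At the right endpoint, the first term vanishes and $c-\alpha<0$. So $G$ has sign $(-1)^k$.

Thus every $J_k$ contains a zero of $G$.

We have found $m+1+n$ zeros, which is the degree of $G$. Consecutive intervals $I_k$ are at distance 1 from each other, and so are consecutive intervals $J_k$. This completes the induction.

For general $f$, add $\eta>0$ to every $r_k$ and $s_k$ and let $\eta\to0$. The transformed polynomials converge and keep the same leading coefficient, so their zeros converge. ∎

*Proof of Theorem 2.1.* By conditional independence, $M_v=T_{c_v}L_v$. Also, $L_v$ is the product of the $M_w$ over the children $w$ of $v$, times a factor $\theta$ or $1-\theta$ for each datum attached to $v$.

Under multiplication, the indices of the classes $\mathcal P(m,n)$ add. By Lemma A.1 and positivity on $(0,1)$, the map $T_c$ preserves each class and produces gaps of at least $1/c$. Induction from the leaves now gives the factorizations and the spacing.

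Finally, $T_c$ preserves the values at 0 and 1. So a 1 anywhere in the subtree forces $L_v(0)=M_v(0)=0$, and a 0 forces $L_v(1)=M_v(1)=0$. ∎

We note the two limits mentioned in the introduction. Applying Lemma A.1 to $f(\theta)=q(c\theta)$, where $q$ has nonpositive zeros, and letting $c\to\infty$ recovers Brenti's result.

For the second, let $\mathcal G=\frac12\theta(1-\theta)\frac{d^2}{d\theta^2}$. On polynomials of bounded degree, $T_c=I+c^{-1}\mathcal G+O(c^{-2})$, so $T_c^{\lfloor ct\rfloor}\to e^{t\mathcal G}$. The limit preserves degrees. Hence the Wright–Fisher semigroup preserves every $\mathcal P(m,n)$, and the case $n=0$ is the result of Liggett and Vandenberg-Rodes.

## B Statistics of the Posterior Log-Odds

*Proof of Theorem 2.2.* Given $\theta_{p(v)}=u$, the data outside $\mathrm{Subtree}(v)$ are independent of $\theta_v$ and of the data inside. The posterior density is therefore $\mathrm{Beta}(\theta;a,b)L_v(\theta)/M_v(u)$.

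For $-a<t<b$, multiplying by $e^{t\,\mathrm{logit}\,\theta}$ changes the beta parameters to $(a+t,b-t)$. Their sum is still $c$, so the new integral is $M_v$ evaluated at $u+t/c$. Using (1),
$$\begin{aligned}\mathbb E\,e^{tZ_{\rm post}}&=\frac{\Gamma(a+t)\Gamma(b-t)}{\Gamma(a)\Gamma(b)}\cdot\frac{M_v(u+t/c)}{M_v(u)}\\&=\mathbb E\,e^{tZ_{\rm prior}}\prod_{k=1}^m\Big(1+\frac t{a+cr_k}\Big)\prod_{k=1}^n\Big(1-\frac t{b+cs_k}\Big).\end{aligned}\tag{5}$$
The recursion $\Gamma(x+1)=x\Gamma(x)$ also gives
$$\mathbb E\,e^{tZ_{\rm prior}}=\mathbb E\,e^{tZ_{\rm flat}}\prod_{k=1}^m\Big(1+\frac t{a+k-1}\Big)^{-1}\prod_{k=1}^n\Big(1-\frac t{b+k-1}\Big)^{-1}.$$
We substitute this into (5) and pair the factors with the same index. For the ones,
$$\frac{1+t/(a+cr_k)}{1+t/(a+k-1)}=\kappa_k+\frac{1-\kappa_k}{1+t/(a+k-1)}.$$
Since $\kappa_k\in(0,1]$, this is the moment generating function of $-(1-A_k)E_k/(a+k-1)$. The factors for the zeros are handled in the same way, with $t$ replaced by $-t$. So $Z_{\rm post}$ and (2) have the same moment generating function near 0, and therefore the same law. ∎

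*Proof of Corollary 2.3.* The first decomposition is (2). Dividing (5) by its two products gives the second:
$$Z_{\rm prior}\overset{d}{=}Z_{\rm post}-\sum_{k=1}^m\frac{E_k}{a+cr_k}+\sum_{k=1}^n\frac{E'_k}{b+cs_k},$$
with all terms on the right independent. The variance formula follows, because $\mathrm{Var}\,Z_{\rm prior}=\psi'(a)+\psi'(b)$.

Adding independent noise cannot decrease the variance or the entropy. By conditioning on the noise, it also cannot increase the largest probability of an interval of given length. ∎

## C Properties of Marginal Posteriors

In this section we prove Theorems 2.4 and 2.5. Let $O_v(\theta)$ be the joint density of $\theta_v=\theta$ and the data outside $\mathrm{Subtree}(v)$, and put $g_v(\theta)=\theta(1-\theta)O_v(\theta)$. Then
$$h_v(\theta)\propto g_v(\theta)\,\frac{L_v(\theta)}{\theta(1-\theta)}.\tag{6}$$

Write $\binom c\alpha=\Gamma(c+1)/(\Gamma(\alpha+1)\Gamma(c-\alpha+1))$. We will use Theorem 1 of Mu (2015): if $c>1$ and $H$ is log-concave on $(0,c)$, then
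$$\theta\mapsto\int_0^cH(\alpha)\binom c\alpha\theta^\alpha(1-\theta)^{c-\alpha}\,d\alpha\tag{7}$$
is log-concave on $(0,1)$.

The conclusion also holds for $c\le1$. In that case $\theta^\alpha(1-\theta)^{c-\alpha}$ is the $c$th power of a weighted geometric mean of $\theta$ and $1-\theta$. It is therefore concave, and so is (7).

**Lemma C.1.** *The function $g_v$ is log-concave on $(0,1)$. With $c=c_v$, it has the form*
$$g_v(\theta)=\int\theta^\alpha(1-\theta)^{c-\alpha}\,\mu_v(d\alpha)$$
*for a finite nonzero measure $\mu_v$ on $(0,c)$. If $v$ has depth at least $2$, then $\mu_v$ has a positive density.*

*Proof.* We use induction from the top. At depth 1, $O_v$ is proportional to a beta density, so the claim holds with a point mass $\mu_v$.

Otherwise let $w=p(v)$ and $R=L_w/M_v$. This is the product of the factors of $L_w$ that do not come from $v$. By Theorem 2.1, it is positive, bounded and log-concave on $(0,1)$. We have
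$$O_v(\theta)=\int_0^1O_w(u)R(u)\,\frac{\Gamma(c)}{\Gamma(cu)\Gamma(c-cu)}\,\theta^{cu-1}(1-\theta)^{c-cu-1}\,du.$$
The ratio of gamma functions equals $c\,u(1-u)\binom c{cu}$, and the factor $u(1-u)$ turns $O_w$ into $g_w$. Substituting $\alpha=cu$ shows that $g_v$ is exactly (7), with
$$H(\alpha)=g_w(\alpha/c)\,R(\alpha/c).$$
By induction, $H$ is positive, bounded and log-concave, which proves the lemma. ∎

*Proof of Theorem 2.4.* Suppose that $m,n\ge1$. Then the fraction in (6) belongs to $\mathcal P(m-1,n-1)$, so it is bounded and log-concave. By Lemma C.1, $g_v$ is log-concave, and it tends to 0 at both endpoints by dominated convergence. This proves the first claim.

Next let $v$ have depth at least 2. If $m\ge1$, then $L_v(\theta)/\theta$ is bounded, so $h_v\to0$ at 0. If $m=0$, then $L_v(0)>0$. Also $O_v(\theta)\to\infty$ as $\theta\to0$, because $\mu_v$ gives positive mass to $\{\alpha<1\}$. So $h_v\to\infty$ at 0. The other endpoint is symmetric.

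Finally, at depth 1 we have $h_v\propto\theta^{a-1}(1-\theta)^{b-1}L_v(\theta)$. If the total exponents of $\theta$ and $1-\theta$ are both nonnegative, this is log-concave. Otherwise it tends to infinity at an endpoint. ∎

Our last proof traps the density between two gamma-shaped curves, as in the standard bounds for self-concordant functions (Nesterov and Nemirovskii, 1994).

*Proof of Theorem 2.5.* Let $\rho_1,\dots,\rho_{m+n-2}$ be the zeros of $\tilde L_v$. They are real and lie outside $(0,1)$, so $\tilde L_v$ is strictly log-concave. By (6) and Theorem 2.4, the mode is unique and interior. Moreover,
$$\sigma^{-2}=\sum_j(\hat\theta-\rho_j)^{-2},\qquad|\hat\theta-\rho_j|\ge\delta.$$
Each attached datum, and each child with data below it, gives $L_v$ a zero in $\{0,1\}$. So at least $k-2$ terms of this sum are at least 1, which proves the bound on $\sigma$.

Let $\varphi(z)=z-\log(1+z)$, with $\varphi(z)=\infty$ for $z\le-1$. The ratio
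$$\varphi(z)/z^2=\int_0^1\frac{t\,dt}{1+tz}$$
is decreasing on $(-1,\infty)$ and equals $1/2$ at 0. Put $x=\theta-\hat\theta$, $y=|x|/\delta$ and $\nu=\varepsilon^{-2}$, so that $x^2/\sigma^2=\nu y^2$. Since $(\log h_v)'(\hat\theta)=0$, for $\theta\in(0,1)$ we have
$$-\log\frac{h_v(\theta)}{h_v(\hat\theta)}=\sum_j\varphi\Big(\frac{x}{\hat\theta-\rho_j}\Big)+\Delta,\qquad \Delta=x\,(\log g_v)'(\hat\theta)-\log\frac{g_v(\theta)}{g_v(\hat\theta)}.$$
Each argument of $\varphi$ has modulus at most $y$, and their squares sum to $\nu y^2$. So the sum lies between $\nu\varphi(y)$ and $\nu\varphi(-y)$.

We have $\Delta\ge0$ by log-concavity. For an upper bound, let $\bar\alpha$ be the mean of the probability measure proportional to $\hat\theta^\alpha(1-\hat\theta)^{c-\alpha}\mu_v(d\alpha)$. Then
$$(\log g_v)'(\hat\theta)=\frac{\bar\alpha}{\hat\theta}-\frac{c-\bar\alpha}{1-\hat\theta},$$
and Jensen's inequality gives
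$$\Delta\le\bar\alpha\,\varphi\Big(\frac x{\hat\theta}\Big)+(c-\bar\alpha)\,\varphi\Big(\frac{-x}{1-\hat\theta}\Big)\le c\,\varphi(-y).$$

It follows that $q=h_v/h_v(\hat\theta)$ satisfies
$$e^{-(\nu+c)\varphi(-y)}\le q\le e^{-\nu\varphi(y)}.$$
This remains true outside $(0,1)$, where $q=0$ and $y\ge1$. The Gaussian curve $q_0=e^{-\nu y^2/2}$ satisfies the same two bounds. The total variation distance between the normalizations of $q$ and $q_0$ is at most $\int|q-q_0|\big/\int q_0$, and $\int q_0=\sqrt{2\pi}\,\sigma$. Hence
$$d_{\rm TV}\le\frac{2\sqrt\nu}{\sqrt{2\pi}}\int_0^\infty\Big(e^{-\nu\varphi(y)}-e^{-(\nu+c)\varphi(-y)}\Big)\,dy.\tag{8}$$

For $t>0$, let $y_-<y_+$ be the positive solutions of $\varphi(-y_-)=t$ and $\varphi(y_+)=t$. Then $dy_+=(1/y_++1)\,dt$ and $dy_-=(1/y_--1)\,dt$. The integral in (8) therefore equals
$$\int_0^\infty e^{-\nu t}\Big(2+\frac1{y_+}-\frac1{y_-}\Big)dt+\int_0^\infty e^{-\nu t}(1-e^{-ct})\Big(\frac1{y_-}-1\Big)dt.$$
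The first term is at most $2/\nu$.

For the second, note that
$$t=\int_0^{y_-}\frac{z\,dz}{1-z}\le\frac{y_-^2}{2(1-y_-)^2},$$
so $1/y_--1\le(2t)^{-1/2}$. Together with $1-e^{-ct}\le ct$, this bounds the second term by $c\sqrt{\pi/8}\,\nu^{-3/2}$. Substituting into (8) gives
$$d_{\rm TV}\le\frac{4}{\sqrt{2\pi}}\,\varepsilon+\frac c2\,\varepsilon^2,$$
and $4/\sqrt{2\pi}<1.6$. ∎

## D Inference on a Fixed Tree

### Finding the Zeros

We work from the leaves upward. The zeros of $L_v$ are those of its children's polynomials $M_w$, together with a 0 for each attached one and a 1 for each attached zero.

To obtain the zeros of $M_v$, we unwind the proof of Lemma A.1. If there are $N$ data below $v$, start from the constant polynomial at concentration $c_v+N$. Insert the factors one at a time using (4) or its mirror image, lowering the concentration by 1 at each step. Each new zero lies in the closure of its own interval $I_k$ or $J_k$, so a node requires $O(N^2)$ one-dimensional root searches.

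### Sampling the Parameters

We then work from the root downward, drawing each $\theta_v$ from (2) given its parent. Each node uses one beta variable, $N$ exponential variables and $N$ coins. By the Markov property, in exact arithmetic this gives an exact draw from the joint posterior, with no rejection step or Markov chain. Exact draws can also be obtained by expanding the posterior as a mixture of betas. What the product form adds is the control of shape in Section 2.

These results do not remove the numerical problem that Steinhardt and Ghahramani identified, but Theorem 2.4 does locate it. Below depth 1, the posterior density blows up at an endpoint exactly at those nodes whose subtrees do not contain both values. Example 2 shows that their gamma martingale does not share the factorization, and it would be interesting to characterize the martingales that do.
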